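\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\Cov}{{\rm Cov}\,}
\newcommand{\diag}{{\rm diag}\,}

\allowdisplaybreaks

\begin{document}

\title{On the cost of exact sampling from an arbitrary density via nested properly weighted samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider a target distribution $\pi$ whose normalised density $w$ with respect to an importance distribution $g$ can be evaluated pointwise, no bound on $w$ being available. We show how to stop a nested sequence of properly weighted samples so as to obtain an exact draw from $\pi$. It follows that, in terms of evaluations, exact sampling is no harder than approximation. For any sequence of basis functions on any Polish space there is a sampler which is exact for \emph{every} $w$, and which needs more than $3n$ evaluations with probability at most $2n^{-1/2}$ times the $\mathcal L^2(g)$ distance from $w$ to the span of the first $n$ functions. A slightly weaker bound holds for any adaptive approximation method. On $[0,1]^d$ a single sampler attains the best possible tail exponent on every Besov class, and we determine exactly the classes on which the expected cost can be finite. For H\"older--Zygmund smoothness $s$ the condition is $s>d/2$.
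\end{abstract}

\section{Introduction}

Let $g$ be a probability distribution on a Polish space $\mathcal X$, and let $\pi({\rm d}x)=w(x)g({\rm d}x)$ be a target distribution. Importance sampling (IS) represents $\pi$ by random points $x_i$ with weights $\xi_i\geqslant0$ such that
\begin{equation}\label{proper}
\E\Big\{\sum_i\xi_ih(x_i)\Big\}=\int h\,{\rm d}\pi
\end{equation}
for all bounded measurable $h$. The usual choice is $n$ independent draws from $g$ with $\xi_i=w(x_i)/n$. Extending slightly the terminology of Liu and Chen (1998), we call any sample satisfying (\ref{proper}) properly weighted.

Malefaki and Iliopoulos (2005) asked in what sense weighted samples also provide draws from $\pi$. They treated the weights as sojourn times and studied the convergence of the resulting jump process. They also obtained exact draws, for independent samples and under a known bound on the hazard rate of the weights. As they noted, that assumption gives a bound on $w$, so that rejection sampling applies as well. Without such a bound, approximate sampling is by now well understood; see Chatterjee and Diaconis (2018), Block and Polyanskiy (2023), Andral et al.\ (2024), Deligiannidis et al.\ (2024) and Shin et al.\ (2026).

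Exact methods with finite expected cost rely on prior information about the target. This may be an envelope or a shape constraint (Devroye, 1986; Gilks and Wild, 1992), or a H\"older exponent together with its constant (Achddou et al., 2019). If the information is wrong, the output may have the wrong distribution. If the envelope is estimated, the output is exact only asymptotically or with high probability (Caffo et al., 2002; Erraqabi et al., 2016).

A different kind of information is that $w$ integrates to one. This is the case for transition densities, for likelihoods regarded as functions of the data, and for squared wave functions. That normalisation can replace an envelope is implicit in the work on extra head schemes and invariant transports (Liggett, 2002; Holroyd and Peres, 2005; Last and Thorisson, 2009; see also Bertoin and Le Jan, 1992), which is the closest to ours. For example, when $w$ is a normalised indicator, the rule of Holroyd and Peres stops as soon as $\sum_i\{1-w(X_i)\}$ falls below a uniform variate. Such rules wait for a centred random walk to cross a level. Their cost therefore has infinite mean, with a tail of order at least $n^{-1/2}$, however regular the nonconstant function $w$ may be.

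Our purpose is to find what exactness for all targets really costs. Let $T$ be the number of evaluations of $w$. For any nested spaces $V_n$ of dimension $n$ that contain the constants, we obtain a sampler which is exact for every $w$ and satisfies
\[
\PP(T>3n)\leqslant\frac{2}{\sqrt n}\,\inf_{v\in V_n}\|w-v\|_{\mathcal L^2(g)},\qquad n\geqslant1 .
\]
Thus the regularity of $w$ governs the running time, but it need not be known and has no bearing on correctness. For densities of H\"older smoothness $s$ on $[0,1]^d$ the tail is $O(n^{-s/d-1/2})$, which is Bakhvalov's (1959) rate for randomised integration. We prove that no exact sampler, adaptive or not, has a tail of smaller order, and that finite expected cost is possible if and only if $s>d/2$.

There are two limitations. First, the normalising constant must be known; Lemma \ref{missing} shows that this cannot be avoided. Second, the general theorems count only evaluations of $w$, and the sampling scheme behind the above inequality is obtained by compactness. The schemes of Section 3 are explicit, and for two of them the total work is proportional to $T$.

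Section 2 associates a sampler with any nested sequence of weighted samples and derives the main inequality. Section 3 gives explicit examples, including one that turns any adaptive approximation of $w$ into an exact sampler. Section 4 contains the matching lower bounds. The longer proofs are collected in an Appendix.

\section{Exact samplers associated with nested weighted samples}

We write $\mu(h)=\int h\,{\rm d}\mu$, and $\|\cdot\|_p$ for the norm of $\mathcal L^p(g)$. Let $\mathcal W$ be the set of all Borel functions $w:\mathcal X\to[0,\infty)$ with $g(w)=1$.

\begin{definition}
A sampler is a procedure which at each step either chooses a point and is told the value of $w$ there, or stops and returns a point $X^*$. Each action is a measurable function of a random seed and of the values received so far. We denote by $T$ the number of evaluations, with $T=\infty$ if the procedure never stops. The sampler is exact for $w$ if $T<\infty$ almost surely and $X^*\sim\pi$. It is universal if it is exact for every $w\in\mathcal W$.
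\end{definition}

\begin{definition}\label{nested}
A nested scheme is a Markov chain $(Z_k)_{k\geqslant0}$, not necessarily homogeneous, with values in standard Borel spaces, together with finite measures $M_k=M_k(Z_k)$ on $\mathcal X$ having at most $n_k$ support points, such that
\begin{equation}\label{reverse}
\E\{M_0\}=g,\qquad \E\{M_{k-1}|Z_k\}=M_k,\quad k\geqslant1 .
\end{equation}
\end{definition}

It follows that $\E\{M_k\}=g$ for all $k$. Hence the atoms of the measure $wM_k$ form a properly weighted sample. Its total weight is $W_k:=M_k(w)$, and $\E\{W_k\}=1$.

All conditional expectations given $Z_k$ are taken with a fixed regular conditional distribution of $Z_{k-1}$. After discarding null sets of states, successively in $k$ and independently of $w$, we may assume that (\ref{reverse}) holds as an identity of measures at every state. Then, given $Z_k$, the support of $M_{k-1}$ is almost surely contained in that of $M_k$.

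A sample with $W_k>1$ has more weight than one draw can use, and a sample with $W_k<1$ has too little. The sampler covers deficits with the surpluses of the other samples that make up the next one. Put $H_0:=wM_0$, $s_0:=W_0$, $d_0:=1$, and define recursively
\[
L_k:=(1-d_k/s_k)^+H_k,\qquad H_{k+1}:=\E\{L_k|Z_{k+1}\},
\]
\[
s_{k+1}:=H_{k+1}(\mathcal X),\qquad d_{k+1}:=\E\{(1-W_k)^+|Z_{k+1}\},
\]
with $L_k:=0$ if $s_k=0$. By induction, the measures $H_k$, $L_k$ and the numbers $s_k$, $d_k$ depend only on $Z_k$ and on the values of $w$ on the support of $M_k$. The \emph{associated sampler} performs the following for $k=0,1,2,\ldots$
\begin{enumerate}
\item Generate $Z_k$ given the earlier states, and evaluate $w$ at the new support points of $M_k$.
\item If $s_k>0$, then with probability $\min\{1,s_k/d_k\}$ stop and return $X^*\sim H_k/s_k$.
\end{enumerate}
Let $\tau$ be the stage at which it stops.

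\begin{proposition}\label{unweight}
For every $w\in\mathcal W$ and $k\geqslant0$,
\[
\PP(T>n_k)\leqslant\PP(\tau>k)=\tfrac12\,\E|W_k-1| .
\]
If the right hand side tends to zero, the sampler is exact for $w$.
\end{proposition}

\begin{proof}
We have $s_0-d_0=W_0-1$. If $s_k-d_k=W_k-1$, then $L_k(\mathcal X)=(W_k-1)^+$, and so $s_{k+1}-d_{k+1}=\E\{W_k-1|Z_{k+1}\}=W_{k+1}-1$. Thus both identities hold for all $k$. We claim that
\begin{equation}\label{invariant}
\PP(\tau>k|Z_k)=(1-W_k)^+,\qquad \PP(\tau\leqslant k,\,X^*\in\cdot\,|Z_k)=wM_k-L_k .
\end{equation}
Suppose that this holds for $k-1$. Given $Z_{k-1}$, the stages before $k$ are independent of $Z_k$. Hence
\[
\PP(\tau\geqslant k|Z_k)=d_k,\qquad \PP(\tau<k,\,X^*\in\cdot\,|Z_k)=wM_k-H_k ,
\]
and for $k=0$ these equalities hold by definition. Stage $k$ subtracts $\min\{d_k,s_k\}$ from the first quantity and adds $\min\{1,d_k/s_k\}H_k=H_k-L_k$ to the second. This proves (\ref{invariant}).

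Taking expectations gives $\PP(\tau>k)=\E(1-W_k)^+=\frac12\E|W_k-1|$ and $\PP(\tau\leqslant k,X^*\in\cdot)\leqslant\pi$. Since the supports increase, $T\leqslant n_k$ on $\{\tau\leqslant k\}$. If $\tau$ is almost surely finite, the law of $X^*$ is a probability measure bounded above by $\pi$, and so it equals $\pi$.
\end{proof}

Reverse martingales, with a correction by conditional expectations at each stage, were used by \L{}atuszy\'nski et al.\ (2011) to simulate events of unknown probability, following Nacu and Peres (2005). Their method requires estimators that bracket the unknown quantity from both sides. Here the normalisation of $w$ takes the place of the upper bracket.

Proposition \ref{unweight} reduces exact sampling to the design of accurate nested schemes, and it allows the points to be strongly dependent. Fix any $\varphi_1\equiv1,\varphi_2,\varphi_3,\ldots\in\mathcal L^1(g)$ and set
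\[
V_n:={\rm span}(\varphi_1,\ldots,\varphi_n),\qquad E_n(w)_p:=\inf_{v\in V_n}\|w-v\|_p\in[0,\infty].
\]

\begin{proposition}\label{balanced}
There is a nested scheme of probability measures $(M_n)_{n\geqslant1}$ such that, for every $n$,
\begin{enumerate}
\item[{\rm(i)}] $M_n$ has at most $3n$ support points;
\item[{\rm(ii)}] $M_n(v)=g(v)$ almost surely for every $v\in V_n$;
\item[{\rm(iii)}] $\Var M_n(h)\leqslant2\|h\|_2^2/n$ for every $h\in\mathcal L^2(g)$.
\end{enumerate}
\end{proposition}

For a finite population and a single $n$, this is balanced sampling in the sense of Deville and Till\'e (2004), carried out by the sub--isotropic rounding of Bansal and Garg (2017) and Bansal (2019). In the Appendix we iterate that rounding and pass to an infinite population.

\begin{lemma}\label{interp}
Let $M$ be a random measure with $\E\{M\}=g$ and $\Var M(h)\leqslant2\|h\|_2^2/\nu$ for all $h\in\mathcal L^2(g)$. Then, for $h\in\mathcal L^1(g)$ and $1\leqslant p\leqslant2$,
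\[
\tfrac12\,\E|M(h)-g(h)|\leqslant2\nu^{1/p-1}\|h\|_p .
\]
For fixed $h$, the left hand side tends to zero as $\nu\to\infty$, uniformly over such $M$.
\end{lemma}

\begin{proof}
For any $\lambda>0$ the left hand side is at most
\[
\|h\mathbf 1_{\{|h|>\lambda\}}\|_1+(2\nu)^{-1/2}\|h\mathbf 1_{\{|h|\leqslant\lambda\}}\|_2 .
\]
The two norms are bounded by $\lambda^{1-p}\|h\|_p^p$ and $\lambda^{1-p/2}\|h\|_p^{p/2}$. Take $\lambda=\nu^{1/p}\|h\|_p$ for the first assertion, and $\lambda=\nu^{1/4}$ in the display for the second.
\end{proof}

\begin{theorem}\label{main}
There is a universal sampler, depending only on $g$ and $(\varphi_i)$, such that
\[
\PP(T>3n)\leqslant2\,n^{1/p-1}E_n(w)_p
\]
simultaneously for all $w\in\mathcal W$, $n\geqslant1$ and $1\leqslant p\leqslant2$.
\end{theorem}

\begin{proof}
Take the sampler associated with the scheme of Proposition \ref{balanced}, whose stages are numbered from one. It is universal by Proposition \ref{unweight} and the second assertion of Lemma \ref{interp}. For $v\in V_n$ we have $W_n-1=M_n(w-v)-g(w-v)$, so the first assertion gives the bound.
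\end{proof}

Summing over $n$, we obtain the following.

\begin{corollary}\label{mean}
The sampler of Theorem \ref{main} satisfies $\E\{T\}\leqslant3+6\sum_{n\geqslant1}n^{1/p-1}E_n(w)_p$ for $1\leqslant p\leqslant2$.
\end{corollary}

In particular, let $\mathcal C\subset\mathcal W$ have Kolmogorov $n$--widths $O(n^{-\beta})$ in $\mathcal L^2(g)$ for some $\beta>1/2$. Listing bases of nearly optimal subspaces of dimensions $1,2,4,\ldots$, we get a universal sampler whose expected cost is bounded on $\mathcal C$.

\begin{example}
{\rm
Let $g=\mathcal N(0,1)$ and $\varphi_i(x)=x^{i-1}$. Suppose that the target happens to be a mixture of distributions $\mathcal N(\theta,1)$ with $|\theta|\leqslant A$, where $A$ is unknown. Unless $\pi=g$, the function $w$ is unbounded, so rejection sampling from $g$ is impossible. The $j$th coefficient of $w$ in the orthonormal Hermite basis is at most $A^j/\sqrt{j!}$ in absolute value. For $n\geqslant e^2A^2$ this gives $E_n(w)_2^2\leqslant\sum_{j\geqslant n}e^{-j}$, and hence
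\[
\PP(T>3n)\leqslant3e^{-n/2}.
\]
So an exact draw takes $O(1+A^2)$ evaluations on average, and the output remains exact if the target is not such a mixture. By comparison, for $\pi=\mathcal N(A,1)$ ordinary IS needs $\exp\{A^2/2+O(A)\}$ draws to be even approximately correct (Chatterjee and Diaconis, 2018).
}
\end{example}

\section{Examples}

In the schemes of this section, $Z_k$ consists of finitely many blocks. Given $Z_k$, the previous state is one of these blocks, with explicit probabilities. A draw from $H_k/s_k$ is then made by descending through the blocks: at each level choose a block with probability proportional to its conditional probability times $(W-1)^+$, where $W$ is its total weight. In the block reached at level zero, choose a point in proportion to its weight.

\subsection{Shifted grids}

Let $g$ be uniform on $[0,1)$ and $X\sim g$. Let $Z_k$ be the grid $X+2^{-k}\mathbf Z$ modulo one, and let $M_k$ be uniform on it. Given $Z_k$, the grid $Z_{k-1}$ is equally likely to be either of its two interlaced halves, so the scheme is nested.

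The sampler accepts $X$ with probability $\min\{1,w(X)\}$. If it reaches stage $k\geqslant1$, then $W_{k-1}<1$. It computes the average $W'$ of $w$ over the $2^{k-1}$ new points and stops with probability
\[
\min\left\{1,\frac{(W'-1)^+}{1-W_{k-1}}\right\}.
\]
Shifted Riemann sums of an integrable function converge in mean, as is seen by approximating it with continuous functions. Hence the sampler is universal. If $w\in\mathcal L^2(g)$ has Fourier coefficients $c_j$, Parseval's identity gives
\[
\PP(T>2^k)\leqslant\frac12\Big(\sum_{j\neq0}|c_{j2^k}|^2\Big)^{1/2}.
\]
For every analytic periodic density, $T$ therefore has an exponential tail.

\subsection{Random lattices}

Let $g$ be uniform on $[0,1]^d$. We use the randomised Frolov lattice of Krieg and Novak (2017). Fix a matrix $F$ with $\prod_j|(Fm)_j|\geqslant1$ for all nonzero $m\in\mathbf Z^d$. Let $U$ be diagonal with independent $\mathcal U(1/2,3/2)$ entries, let $\Lambda=(UF)^{-\top}\mathbf Z^d$, and let $X$ be uniform on a fundamental cell of $\Lambda$. Put $Z_k=(U,X+2^{-k}\Lambda)$, and let $M_k$ give mass $2^{-kd}/|\det UF|$ to each point of this coset in the cube.

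Given $Z_k$, the previous coset is uniform among the $2^d$ cosets that compose it. So the scheme is nested, with $n_k\leqslant C2^{kd}$. For fixed $d$, the arithmetic work is proportional to the number of evaluations.

Extend $w\in\mathcal L^2(g)$ by zero, and let $\mathcal Fw$ be its Fourier transform. Ullrich (2017, Theorem 1) proved that, with constants depending on $d$ and $F$,
\[
\E(W_k-1)^2\leqslant C2^{-kd}\int_{\{\prod_j|y_j|\geqslant c2^{kd}\}}|\mathcal Fw(y)|^2\,{\rm d}y .
\]
Since $\E\{M_k\}=g$ and square integrable densities are dense in $\mathcal W$, the sampler is universal. If $\int\prod_j(1+|y_j|)^{2s}|\mathcal Fw(y)|^2{\rm d}y<\infty$, then $\PP(T>n)=O(n^{-s-1/2})$. Thus mixed smoothness $s>1/2$ gives finite expected running time in every dimension.

\subsection{Adaptive approximations}

The spaces $V_n$ of Theorem \ref{main} are chosen in advance, whereas in practice one learns about $w$ by evaluating it. By an \emph{approximation method} we mean, for each $n$, a randomised procedure that evaluates $w$ at no more than $n$ adaptively chosen points and returns a real function $\hat w_n\in\mathcal L^1(g)$. We assume only that $\hat w_n(x)$ is jointly measurable in $x$, the seed and the observed values. The method may be nonlinear or inconsistent, and it need not provide an error bound.

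\begin{theorem}\label{adaptive}
Let $m_1,m_2,\ldots$ be integers not smaller than two, and put $\nu_k=m_1\cdots m_k$ and $n_k=2^k\nu_k$. For every approximation method there is a universal sampler such that
\[
\PP(T>3n_k)\leqslant2\,\nu_k^{1/p-1}\,\E\|w-\hat w_{n_k}\|_p
\]
for all $w\in\mathcal W$, $k\geqslant1$ and $1\leqslant p\leqslant2$.
\end{theorem}

\begin{proof}
At the beginning of stage $k\geqslant1$ compute $v_k:=\hat w_{n_k}$, using a seed independent of everything else. Condition on the whole sequence $(v_k)$. We construct a nested scheme whose stages up to $k$ involve only $v_1,\ldots,v_k$. Let $Z_0\sim g$ and $M_0=\delta_{Z_0}$. The transition to $Z_k$ has two steps.

\emph{Replication.} Form a list $Z'$ of length $m_k$ by placing $Z_{k-1}$ in a uniformly random position and independent copies of it in the others. Let $M'=M'(Z')$ be the average of their measures, and let $Q$ be the law of $Z'$. The position is independent of $Z'$. Hence $\E\{M_{k-1}|Z'\}=M'$ and $\Var M'(h)=\Var M_{k-1}(h)/m_k$.

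\emph{Balancing.} Let $e(z):=M'(z)(v_k)-g(v_k)$. Then $Q(e)=0$; put $c:=Q(|e|)/2$. If $e(Z')=0$, set $Z_k=Z'$ and $M_k=M'$. Otherwise draw a partner from
\[
c^{-1}|e(z)|\,\mathbf 1\{e(z)e(Z')<0\}\,Q({\rm d}z).
\]
Let $Z_k=(z_+,z_-)$ consist of $Z'$ and its partner, ordered by the sign of $e$, and set
\[
M_k:=\frac{|e(z_-)|\,M'(z_+)+|e(z_+)|\,M'(z_-)}{|e(z_+)|+|e(z_-)|}.
\]
With respect to $Q\otimes Q$, the pair $(z_+,z_-)$ arises from $Z'=z_+$ with density $|e(z_-)|/c$, and from $Z'=z_-$ with density $|e(z_+)|/c$. Therefore $\E\{M'|Z_k\}=M_k$.

Since $Z_{k-1}$ and $Z_k$ are independent given $Z'$, the scheme is nested. It has at most $n_k$ points at stage $k$, and $M_k(v_k)=g(v_k)$ by construction. Conditioning does not increase variance, so $\Var M_k(h)\leqslant\|h\|_2^2/\nu_k$. Proposition \ref{unweight} and Lemma \ref{interp} show that the sampler is exact whatever the sequence $(v_k)$, and that the conditional probability of $\{\tau>k\}$ is at most $2\nu_k^{1/p-1}\|w-v_k\|_p$. Finally, the stages up to $k$ use at most $n_k+\sum_{j=1}^kn_j\leqslant3n_k$ evaluations.
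\end{proof}

The balancing step is the classical representation of a centred law as a mixture of centred two--point laws, as in Hall's solution of the Skorokhod embedding problem (see Ob\l{}\'oj, 2004). If the $v_k$ have known bounds and integrals, the partner can be drawn by rejection. This may take many trials, but it involves no evaluation of $w$.

Suppose that an adaptive IS or variational method produces, from $n$ evaluations, a distribution $g_n$ with density $\hat w_n$. Taking $m_k\equiv2$ and $p=1$ gives
\[
\PP(T>3\cdot4^k)\leqslant4\,\E\Big\{\sup_A|g_{4^k}(A)-\pi(A)|\Big\}.
\]
Up to constant factors, the total variation error of the method has become the tail of the cost of an exact sampler. The distributions $g_n$ need not even dominate $\pi$. For $p=2$ and $m_k\equiv m$ one gains the factor $n_k^{-1/2+\varepsilon}$ over the $\mathcal L^2$ error, where $\varepsilon=1/\{2\log_2(2m)\}$ can be made arbitrarily small.

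\subsection{Stationary jump processes}

Malefaki and Iliopoulos (2005, Section 4) showed that their jump process has marginal law $\pi$ at all times if its first state has law $\pi$ and its first sojourn time has the equilibrium distribution. Any of the above universal samplers supplies that first state. For normalised $w$, their stationary weighted sample is therefore available with no bound on $w$ or on the hazard rate. The expected number of additional evaluations can be made finite whenever the series in Corollary \ref{mean} converges.

\section{Optimal samplers for smooth densities}

From now on $g$ is uniform on $[0,1]^d$. Let $s>0$, $1\leqslant p,q\leqslant\infty$ and $r=\lfloor s\rfloor+1$. For $f\in\mathcal L^p(\mathbf R^d)$ let $\omega_r(f,t)_p=\sup_{|h|\leqslant t}\|\Delta_h^rf\|_{\mathcal L^p(\mathbf R^d)}$, where $\Delta_h^r$ is the $r$th difference. The Besov norm of $f$ is
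\[
\|f\|_{\mathcal L^p(\mathbf R^d)}+\big\|\big(4^{js}\omega_r(f,4^{-j})_p\big)_{j\geqslant0}\big\|_{\ell^q}.
\]
We denote by $B=B^s_{p,q}$ the space of restrictions to the cube, with the quotient norm. For $p=q=\infty$ this is the H\"older space of order $s$ (the Zygmund space if $s$ is an integer), and for $p=q=2$ it is the Sobolev space. Set
\[
\alpha:=\frac sd+1-\frac1{\min\{p,2\}},\qquad \mathcal W(\rho):=\{w\in\mathcal W:\|w-1\|_B\leqslant\rho\}.
\]
The number $\alpha$ is the optimal exponent of randomised integration on the corresponding Sobolev classes (Bakhvalov, 1959; Novak, 1988). Lower bounds for integration do not apply directly to our problem, since all our integrands have integral one. The link is provided by the behaviour of a sampler on inputs that are not densities. A subscript on $\PP$ or $\E$ indicates the input.

\begin{lemma}\label{missing}
Suppose that a sampler is exact for all $C^\infty$ densities. If $v\geqslant0$ is $C^\infty$ and $g(v)=1-\varepsilon<1$, then $\PP_v(T=\infty)\geqslant\varepsilon$.
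\end{lemma}

\begin{proof}
Fix $n$ and $\delta>0$, and take more than $(n+1)/\delta$ disjoint open balls in the cube. On input $v$, one of them, say $O$, has probability less than $\delta$ of containing the output or one of the first $n$ evaluation points. Add to $v$ a smooth nonnegative function with integral $\varepsilon$ and support in $O$, and call the resulting density $w$. With the same seed, the runs on $v$ and $w$ agree until a point of $O$ is evaluated. Hence
\[
\PP_v(T\leqslant n)-\delta\leqslant\PP_w(X^*\notin O)\leqslant1-\varepsilon .
\]
Let $\delta\to0$ and $n\to\infty$.
\end{proof}

Arguments of this kind go back to Asmussen et al.\ (1992). Taking $v=w/2$ shows that no sampler can be exact for all smooth densities given only up to a constant factor.

\begin{theorem}\label{besov}
{\rm(a)} There is a universal sampler, depending only on $d$, such that for all $s,p,q$ and all $w\in\mathcal W\cap B$,
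\[
\PP_w(T>n)\leqslant C\|w\|_B\,n^{-\alpha},\qquad n\geqslant1,
\]
where $C=C(d,s,p,q)$. Moreover, $\E_w\{T\}\leqslant C\|w\|_B$ if
\begin{equation}\label{threshold}
s>\frac d{\min\{p,2\}},\qquad\mbox{or}\qquad s=\frac d{\min\{p,2\}}\ \mbox{ and }\ q=1 .
\end{equation}
{\rm(b)} For every sampler that is exact for all $C^\infty$ densities, and every $\rho>0$,
\[
\limsup_{n\to\infty}\ n^\alpha\sup_{w\in\mathcal W(\rho)}\PP_w(T>n)>0 .
\]
{\rm(c)} If {\rm(\ref{threshold})} fails, then for every such sampler and every $\rho>0$ there is $w\in\mathcal W(\rho)$ with $\E_w\{T\}=\infty$.
\end{theorem}

The proof is in the Appendix. Parts (b) and (c) cover samplers that choose their points adaptively and know $s$, $p$ and $q$. Since $B$ contains all $C^\infty$ functions, we obtain the following.

\begin{corollary}
A sampler which is exact and has finite expected cost for every density in $B^s_{p,q}$ exists if and only if {\rm(\ref{threshold})} holds. For the H\"older--Zygmund and $\mathcal L^2$--Sobolev spaces of order $s$, the condition is $s>d/2$.
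\end{corollary}

\section*{Appendix}
\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}

The proof of Proposition \ref{balanced} rests on two lemmas. They are versions of results of Bansal and Garg (2017) and Bansal (2019), and we include proofs for completeness. We write $\preceq$ for the positive semidefinite order and $\diag U$ for the diagonal part of a matrix $U$.

\begin{lemma}\label{sdp}
If $L$ is a subspace of $\mathbf R^{2n}$ of dimension at least $n$, there is a nonzero matrix $U\succeq0$ with range in $L$ such that $U\preceq2\,\diag U$.
\end{lemma}

\begin{proof}
Otherwise the compact convex set of matrices $2\,\diag U-U$, where $U\succeq0$ has range in $L$ and trace one, is disjoint from the positive semidefinite cone. By separation there is $G\succeq0$ having negative trace inner product with every member of that set. Adding a small multiple of the identity, we may take $G$ positive definite. Let $D=\diag G$. The choice $U=vv^\top$ gives $v^\top Gv>2v^\top Dv$ for all unit vectors $v\in L$. So $D^{-1/2}GD^{-1/2}$ has at least $n$ eigenvalues greater than $2$. This is impossible, since it is positive definite with trace $2n$.
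\end{proof}

\begin{lemma}\label{round}
Let $y\in[0,c]^N$ and let $A$ be an $n\times N$ matrix. There is a random vector $Y$, with finitely many values in $[0,c]^N$, such that
\begin{equation}\label{roundeq}
\E\{Y\}=y,\qquad AY=Ay,\qquad \Cov Y\preceq2\,\diag\Cov Y ,
\end{equation}
and fewer than $2n$ coordinates of $Y$ lie in $(0,c)$.
\end{lemma}

\begin{proof}
The laws on $[0,c]^N$ satisfying (\ref{roundeq}) form a weakly compact set containing $\delta_y$. Choose one that maximises $\E|Y|^2$. Suppose that, with positive probability, at least $2n$ coordinates lie in $(0,c)$. Then for some set $S$ of $2n$ indices and some $\delta>0$, the event $\Omega=\{\delta\leqslant Y_i\leqslant c-\delta,\ i\in S\}$ has positive probability.

Apply Lemma \ref{sdp} to the vectors supported on $S$ and annihilated by $A$. Let $\zeta=U^{1/2}\epsilon$, where $\epsilon$ is a vector of independent fair signs, independent of $Y$. For small $t>0$ the vector $Y+t\zeta\mathbf 1_\Omega$ lies in $[0,c]^N$, has mean $y$, and has covariance $\Cov Y+t^2\PP(\Omega)U$. It satisfies (\ref{roundeq}) and has a larger second moment, which is a contradiction.

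Finally, the expectation of $(Y,YY^\top)$ lies in the convex hull of the values it takes on any event of probability one. So we may replace the law of $Y$ by a finitely supported one with the same first two moments and the same almost sure properties.
\end{proof}

\medskip
\noindent
{\it Proof of Proposition \ref{balanced}.}
Take real Borel versions of the $\varphi_i$, and a countable set $\Psi$ of bounded continuous functions which is dense in $\mathcal L^1(g)$. By the strong law of large numbers there is a sequence $x_1,x_2,\ldots$ whose empirical measures $g_N$ converge weakly to $g$ and satisfy
\[
g_N(\varphi_i)\to g(\varphi_i),\qquad g_N(|\varphi_i-\psi|)\to\|\varphi_i-\psi\|_1,\qquad i\geqslant1,\ \psi\in\Psi .
\]
Fix $N$ and let $Y^{(N)}=(1/N,\ldots,1/N)$. For $n=N-1,\ldots,1$, draw $Y^{(n)}$ by Lemma \ref{round} with $y=Y^{(n+1)}$, $c=1/n$ and $A=(\varphi_i(x_j))_{i\leqslant n,\,j\leqslant N}$. Put $M_n^N=\sum_jY_j^{(n)}\delta_{x_j}$, and $M_n^N=g_N$ for $n\geqslant N$. Then
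\[
\E\{M_n^N|M_{n+1}^N\}=M_{n+1}^N,\qquad \E\{M_n^N\}=g_N,\qquad M_n^N(\varphi_i)=g_N(\varphi_i),\quad i\leqslant n .
\]
Since $\varphi_1\equiv1$, the total mass is one. So at most $n$ coordinates of $Y^{(n)}$ equal $1/n$, and $M_n^N$ has at most $3n$ support points.

The increments of a martingale are orthogonal. Adding the covariance inequalities of the successive steps therefore gives $\Cov Y^{(n)}\preceq2\,\diag\Cov Y^{(n)}$. Also $\Var Y_j^{(n)}\leqslant n^{-1}\E\{Y_j^{(n)}\}=1/(nN)$. Hence
\[
\Var M_n^N(h)\leqslant2g_N(h^2)/n .
\]

The mean measures $g_N$ are tight, so for each $n$ the laws of $M_n^N$ are tight on the space of probability measures on $\mathcal X$. Along a subsequence, $(M_n^N)_{n\geqslant1}$ converges in law to some $(M_n)_{n\geqslant1}$. The probability measures with at most $3n$ support points form a weakly closed set, which gives (i).

For bounded continuous $h$ and $\Phi$ we obtain in the limit
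\[
\E\{M_n(h)\}=g(h),\qquad \E\big[\{M_n(h)-M_{n+1}(h)\}\Phi(M_{n+1})\big]=0,
\]
together with the inequality in (iii). Thus $\E\{M_n\}=g$ and $\E\{M_n|M_{n+1}\}=M_{n+1}$. Since $\E\{M_n(h)^2\}\leqslant\|h\|_2^2$, property (iii) extends to $\mathcal L^2(g)$ by density.

For $i\leqslant n$ and $\psi\in\Psi$ we have $\E|M_n^N(\psi)-g_N(\varphi_i)|\leqslant g_N(|\psi-\varphi_i|)$. In the limit, $\E|M_n(\psi)-g(\varphi_i)|\leqslant\|\psi-\varphi_i\|_1$, and therefore
\[
\E|M_n(\varphi_i)-g(\varphi_i)|\leqslant2\|\psi-\varphi_i\|_1 .
\]
As $\Psi$ is dense, (ii) follows. All these properties depend only on the laws of the pairs $(M_n,M_{n+1})$. We may therefore replace $(M_n)$ by the Markov chain with the same laws of consecutive pairs, and take $Z_n=M_n$. \hfill$\Box$

\medskip
\noindent
{\it Proof of Theorem \ref{besov}(a).}
Let $(\varphi_i)$ be the real trigonometric system of period $2$ in each variable, ordered by maximal degree. Extend $w$ to $\mathbf R^d$ with Besov norm at most $2\|w\|_B$. Multiply the extension by a fixed smooth function which equals one on the cube and has support in $(-1/2,3/2)^d$; this is a bounded operation on Besov spaces. Let $f$ be the periodic extension of the product.

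Jackson's theorem states that the $\mathcal L^p$ distance from a periodic function $f$ to the trigonometric polynomials of degree at most $m$ in each variable is at most $C\omega_r(f,1/m)_p$, the norms being taken over a period (Nikol'skii, 1975, Chapter 5). With $k_j=(2\cdot4^j+1)^d$ and $p'=\min\{p,2\}$, it gives
\[
\big\|\big(4^{js}E_{k_j}(w)_{p'}\big)_{j\geqslant0}\big\|_{\ell^q}\leqslant C\|w\|_B .
\]
In particular $E_n(w)_{p'}\leqslant C\|w\|_Bn^{-s/d}$. Since $\|w\|_B\geqslant1$, Theorem \ref{main} gives the tail bound, and this is summable if $s>d/p'$. If $s=d/p'$ and $q=1$, the series in Corollary \ref{mean} is at most $C\|w\|_B+C\sum_j4^{js}E_{k_j}(w)_{p'}\leqslant C\|w\|_B$. \hfill$\Box$

\medskip
For the lower bounds, fix a sampler that is exact for all $C^\infty$ densities. We use random bumps, as Bakhvalov (1959) did, and compare a random density with a random function whose integral is slightly less than one. The event $\{T>n\}$ is rare under both, so a bound on their total variation distance would not suffice. Instead we split the likelihood ratio over dyadic ranges of time. Put $N_j=4^{jd}$, $n_j=N_j/4$ and $\theta_i=\frac13(\frac23)^i$, so that $\sum_{i\geqslant0}\theta_i=1$ and $\sum_{i\geqslant0}(i+1)\theta_i=3$.

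\begin{lemma}\label{lower}
Let $R\subset[0,1]^d$ be a cube, and let $w_0$ be a $C^\infty$ density equal to one on $R$. There is $C=C(R,d,s,p,q)$ with the following property. For every finite sequence $a=(a_2,\ldots,a_J)$ in $[0,1]$ there is a random $C^\infty$ density $w$, taking finitely many values, such that $w=w_0$ outside $R$, $\|w-w_0\|_B\leqslant C\|a\|_{\ell^q}$, and
\begin{equation}\label{key}
a_j\leqslant C\sum_{i\geqslant0}\theta_i\,u\big(\lfloor n_j2^{-i-1}\rfloor\big),\qquad2\leqslant j\leqslant J .
\end{equation}
Here $u(t)=\max\{t,1\}^\alpha\,\PP(T>t)$, and $\PP$ includes the randomness of $w$.
\end{lemma}

\begin{proof}
Fix a nonzero $C^\infty$ function $0\leqslant\psi\leqslant1$ with support in $(0,1)^d$, and let $\psi_Q$ be its copy rescaled to a cube $Q$. Define
\[
(K_j,D_j):=(N_j/2,\sqrt{N_j})\ \mbox{ if }p\geqslant2,\qquad (K_j,D_j):=(1,1)\ \mbox{ if }p<2 .
\]
Partition $R$ into $N_j$ congruent cells and mark $K_j$ of them uniformly at random, independently for different $j$. Set
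\[
f_j:=4^{-js}\Big(\frac{N_j}{K_j}\Big)^{1/p}\Big(\sum_{Q\ {\rm marked}}\psi_Q-\frac{K_j}{N_j}\psi_R\Big),\qquad w:=w_0+(1-4^{-s})\sum_ja_jf_j .
\]
Each $f_j$ has integral zero and is bounded below by $-4^{-js}$, so $w$ is a density. The $\mathcal L^p$ norms of $f_j$ and of its derivatives of order $r$ are at most $C4^{-js}$ and $C4^{j(r-s)}$, respectively. Hence
\[
4^{ls}\omega_r(f_j,4^{-l})_p\leqslant C\min\{4^{(l-j)s},4^{-(l-j)(r-s)}\},
\]
and Young's convolution inequality gives $\|w-w_0\|_B\leqslant C\|a\|_{\ell^q}$.

Now fix $j$ and drop it from $N_j,n_j,K_j,D_j$. Let $\PP'$ be the law under which only $K-D$ cells are marked at level $j$, all coefficients in the above formulas being unchanged. The input is then smooth and nonnegative. Its integral falls short of one by at least
\[
c\,a_jN^{-s/d}(N/K)^{1/p}D/N\geqslant c\,a_jN^{-\alpha}.
\]
By Lemma \ref{missing},
\begin{equation}\label{deficit}
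\PP'(T>n)\geqslant c\,a_jN^{-\alpha}.
\end{equation}

Let $I=\log_2n$ and $t_i=\lfloor n2^{-i-1}\rfloor$. Put $\vartheta_i=\theta_i$ for $i<I$ and $\vartheta_I=\sum_{i\geqslant I}\theta_i$. We claim that
\begin{equation}\label{holder}
\PP'(T>n)\leqslant e^{24}\prod_{i=0}^I\PP(T>t_i)^{\vartheta_i}.
\end{equation}
If $p<2$, no cell of level $j$ is marked under $\PP'$. The first $n$ evaluations of such a run miss an independent uniformly chosen cell with probability at least $3/4$. So $\PP(T>n)\geqslant\frac34\PP'(T>n)$, which implies (\ref{holder}).

Let $p\geqslant2$. Let $\mathcal G_t$ be generated by the seed, the marks at all other levels, and the level $j$ marks of the cells visited in the first $\min\{t,T\}$ evaluations. These determine the values received, so $\{T>t\}\in\mathcal G_t$. The likelihood ratio of $\PP'$ to $\PP$ on $\mathcal G_n$ is a product $\ell_1\cdots\ell_n$, where $\ell_t=1$ unless the $t$th evaluation takes place in a new cell. In that case, suppose that under $\PP$ there remain $b_1$ marked and $b_0$ unmarked unseen cells. Both numbers exceed $N/4\geqslant D$, and $\ell_t$ equals $1-D/b_1$ or $1+D/b_0$. Thus
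\[
\E\{\ell_t|\mathcal G_{t-1}\}=1,\qquad |\ell_t-1|\leqslant4/\sqrt N=2/\sqrt n .
\]
Since $\ell^\lambda\leqslant e^{\lambda(\ell-1)}$ for $\lambda>0$, Hoeffding's lemma gives $\E\{\ell_t^\lambda|\mathcal G_{t-1}\}\leqslant\exp(2\lambda^2/n)$.

Let $\Pi_i$ be the product of the $\ell_t$ over $t_i<t\leqslant n2^{-i}$. These ranges partition $\{1,\ldots,n\}$. By H\"older's inequality and conditioning on $\mathcal G_{t_i}$,
\begin{align*}
\PP'(T>n)&\leqslant\E\prod_{i=0}^I\Pi_i\mathbf 1_{\{T>t_i\}}
\leqslant\prod_{i=0}^I\Big(\E\big\{\Pi_i^{1/\vartheta_i}\mathbf 1_{\{T>t_i\}}\big\}\Big)^{\vartheta_i}\\
&\leqslant\prod_{i=0}^I\exp\big(2^{1-i}/\vartheta_i\big)\,\PP(T>t_i)^{\vartheta_i}.
\end{align*}
As $\sum_i2^{1-i}/\vartheta_i\leqslant6\sum_i(3/4)^i=24$, this proves (\ref{holder}).

Finally, $\PP(T>t_i)\leqslant n^{-\alpha}2^{\alpha(i+1)}u(t_i)$ and $\sum_i(i+1)\vartheta_i\leqslant3$. By the inequality of arithmetic and geometric means, the right hand side of (\ref{holder}) is at most $e^{24}8^\alpha n^{-\alpha}\sum_{i\geqslant0}\theta_iu(t_i)$. Together with (\ref{deficit}), this gives (\ref{key}).
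\end{proof}

\medskip
\noindent
{\it Proof of Theorem \ref{besov}(b).}
Suppose that
\[
u^*(t):=\max\{t,1\}^\alpha\sup_{w\in\mathcal W(\rho)}\PP_w(T>t)\to0 .
\]
Apply Lemma \ref{lower} with $w_0\equiv1$, $R=[0,1]^d$ and a single nonzero term $a_j=\delta$. Here $\delta>0$ does not depend on $j$ and is so small that $w\in\mathcal W(\rho)$. Then $u\leqslant u^*$. By dominated convergence, the right hand side of (\ref{key}) tends to zero as $j\to\infty$, which is a contradiction. \hfill$\Box$

\medskip
\noindent
{\it Proof of Theorem \ref{besov}(c).}
The failure of (\ref{threshold}) means that $\alpha<1$, or that $\alpha=1$ and $q>1$. Let $w_0$ and $R$ be as in Lemma \ref{lower}, and let $\rho'>0$. We first show that $\E_w\{T\}$ is unbounded over the $C^\infty$ densities $w$ with $w=w_0$ outside $R$ and $\|w-w_0\|_B\leqslant\rho'$. Suppose that it is bounded by $A$.

If $\alpha<1$, then $u(t)\leqslant(1+A)\max\{t,1\}^{\alpha-1}$ whenever $\|a\|_{\ell^q}$ is small enough. This contradicts (\ref{key}) as in part (b).

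If $\alpha=1$ and $q>1$, take $a_j=\delta/j$, with $\delta$ so small that $\|w-w_0\|_B\leqslant\rho'$ for every $J$. For fixed $i$, at most $i+1$ of the numbers $\lfloor n_j2^{-i-1}\rfloor$ vanish, and the others are distinct powers of two. Also $\sum_{l\geqslant0}2^l\PP(T>2^l)\leqslant2A$. Summing (\ref{key}) over $j$ gives
\[
\delta\sum_{j=2}^J\frac1j\leqslant C(3+2A),
\]
which is false for large $J$.

It remains to find a single density with infinite expected cost. Fix disjoint closed cubes $R_1,R_2,\ldots$ in $[0,1]^d$, and start with $w_0\equiv1$ and $i_1=1$. Given $w_{l-1}$ and $i_l$, the preceding argument provides a $C^\infty$ density $w_l$ and an integer $t_l$ such that
\[
w_l=w_{l-1}\mbox{ outside }R_{i_l},\qquad \|w_l-w_{l-1}\|_B\leqslant\rho2^{-l},\qquad \E_{w_l}\min\{T,t_l\}\geqslant l+1 .
\]
The first $t_l$ evaluations of a run meet at most $t_l$ of the cubes. So we can choose $i_{l+1}>i_l$ such that, on input $w_l$, they meet $\bigcup_{i\geqslant i_{l+1}}R_i$ with probability at most $1/t_l$.

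The sequence $(w_l)$ converges pointwise and in $B$, hence in $\mathcal L^1(g)$, to some $w\in\mathcal W(\rho)$. This limit agrees with $w_l$ outside $\bigcup_{i\geqslant i_{l+1}}R_i$. Running the sampler on both with the same seed, we get
\[
\E_w\{T\}\geqslant\E_{w_l}\min\{T,t_l\}-1\geqslant l
\]
for every $l$. \hfill$\Box$

\section*{References}

\begin{small}
\begin{description}
\item Achddou J., Lam-Weil J., Carpentier A. and Blanchard G. 2019. A minimax near--optimal algorithm for adaptive rejection sampling. Algorithmic Learning Theory. arXiv:1810.09390.
\item Andral C., Douc R., Marival H. and Robert C.P. 2024. The importance Markov chain. Stochastic Processes and their Applications 171. arXiv:2207.08271.
\item Asmussen S., Glynn P.W. and Thorisson H. 1992. Stationarity detection in the initial transient problem. ACM Transactions on Modeling and Computer Simulation 2: 130--157.
\item Bakhvalov N.S. 1959. On the approximate calculation of multiple integrals. English translation in Journal of Complexity 31 (2015): 502--516.
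\item Bansal N. 2019. On a generalization of iterated and randomized rounding. Proceedings of the 51st ACM Symposium on Theory of Computing.
\item Bansal N. and Garg S. 2017. Algorithmic discrepancy beyond partial coloring. Proceedings of the 49th ACM Symposium on Theory of Computing.
\item Bertoin J. and Le Jan Y. 1992. Representation of measures by balayage from a regular recurrent point. The Annals of Probability 20: 538--548.
\item Block A. and Polyanskiy Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. Conference on Learning Theory.
\item Caffo B.S., Booth J.G. and Davison A.C. 2002. Empirical supremum rejection sampling. Biometrika 89: 745--754.
\item Chatterjee S. and Diaconis P. 2018. The sample size required in importance sampling. The Annals of Applied Probability 28: 1099--1135.
\item Deligiannidis G., Jacob P.E., Khribch E.M. and Wang G. 2024. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
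\item Deville J.-C. and Till\'e Y. 2004. Efficient balanced sampling: the cube method. Biometrika 91: 893--912.
\item Devroye L. 1986. Non--Uniform Random Variate Generation. Springer--Verlag, New York.
\item Erraqabi A., Valko M., Carpentier A. and Maillard O.-A. 2016. Pliable rejection sampling. International Conference on Machine Learning.
\item Gilks W.R. and Wild P. 1992. Adaptive rejection sampling for Gibbs sampling. Applied Statistics 41: 337--348.
\item Holroyd A.E. and Peres Y. 2005. Extra heads and invariant allocations. The Annals of Probability 33: 31--52.
\item Krieg D. and Novak E. 2017. A universal algorithm for multivariate integration. Foundations of Computational Mathematics 17: 895--916.
\item Last G. and Thorisson H. 2009. Invariant transports of stationary random measures and mass--stationarity. The Annals of Probability 37: 790--813.
\item \L{}atuszy\'nski K., Kosmidis I., Papaspiliopoulos O. and Roberts G.O. 2011. Simulating events of unknown probabilities via reverse time martingales. Random Structures and Algorithms 38: 441--452.
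\item Liggett T.M. 2002. Tagged particle distributions or how to choose a head at random. In: Sidoravicius V. (Ed.), In and Out of Equilibrium. Birkh\"auser, Boston, pp. 133--162.
\item Liu J.S. and Chen R. 1998. Sequential Monte Carlo methods for dynamic systems. Journal of the American Statistical Association 93: 1032--1044.
\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
\item Nacu \c{S}. and Peres Y. 2005. Fast simulation of new coins from old. The Annals of Applied Probability 15: 93--115.
\item Nikol'skii S.M. 1975. Approximation of Functions of Several Variables and Imbedding Theorems. Springer--Verlag, Berlin.
\item Novak E. 1988. Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics 1349, Springer--Verlag, Berlin.
\item Ob\l{}\'oj J. 2004. The Skorokhod embedding problem and its offspring. Probability Surveys 1: 321--392.
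\item Shin S., Pang J. and Jun K.-S. 2026. Uniform race: parameter--free approximate rejection sampling. arXiv:2609.34639.
\item Ullrich M. 2017. A Monte Carlo method for integration of multivariate smooth functions. SIAM Journal on Numerical Analysis 55: 1188--1200. arXiv:1604.06008.
\end{description}
\end{small}

\end{document}
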